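\documentclass{article}
\usepackage{amssymb,amsmath}

\title{Compatible extensions and zero divisors: limits of the fuzzy extension theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newenvironment{proof}{\noindent\textbf{Proof.}}{\hfill\rule{2mm}{2mm}\vspace*{5mm}}

\begin{document}
\maketitle

\begin{abstract}
The extension theorems of Duggan, Szpilrajn, Hansson and Suzumura hold for fuzzy relations over the G\"odel t--norm. We ask how far this t--norm can be replaced if the extension must still preserve the strict preference. Duggan's theorem then holds for a left--continuous t--norm iff it has no zero divisors. The theorems of Szpilrajn and Hansson hold for all continuous t--norms, but fail for the nilpotent minimum on a countable set. For a continuous t--norm with zero divisors, any finite Boolean combination of residuated--lattice inequalities that replaces Suzumura's consistency on $n$ alternatives has degree $2^{\Omega(n^2)}$, and degree $2^{O(n^2)}$ suffices.
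\end{abstract}

\section{Introduction}

The theorems of Szpilrajn \cite{szpilrajn} and Hansson \cite{hansson} say that a transitive preference can be completed without losing any strict preference. Suzumura \cite{suzumura} found the only obstacle to such a completion of an arbitrary relation: a cycle of preferences, one of which is strict. Duggan \cite{duggan} showed that the completion can be carried out inside any class of relations with two closure properties. All these results concern \emph{compatible extensions}, defined by $R\subseteq Q$ and $P_R\subseteq P_Q$, where $P_R$ is the asymmetric part of $R$.

Georgescu \cite{georgescu1} transferred these theorems to fuzzy relations over the G\"odel t--norm. In \cite{georgescu2} she worked with a left--continuous t--norm $\ast$ and introduced $\ast$--compatibility and $\ast$--consistency, which are expressed through the residuum. She proved a version of Duggan's theorem under an additional hypothesis, verified it for the G\"odel t--norm, and deduced the other three theorems for that t--norm. In that case $\ast$--compatibility implies compatibility, so her extensions preserve the strict preference. Alcantud and D\'{\i}az \cite{alcantud1}, \cite{alcantud2} studied compatible extensions with prescribed comparisons, for several constructions of the strict preference. Szpilrajn's theorem under different linearity axioms is discussed by Bodenhofer and Klawonn \cite{bodenhofer}.

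For other t--norms a $\ast$--compatible extension may reverse a strict preference (Example \ref{ex:reverse}). The purpose of this paper is to find how far the theorems of \cite{georgescu2} can be carried beyond the G\"odel t--norm while keeping the conclusion $P_R\subseteq P_Q$. Our negative results concern this conclusion, and do not exclude generalizations that ask only for $\ast$--compatibility.

The main result concerns Suzumura's theorem. On $n$ alternatives, $\ast$--consistency is a system of inequalities between products taken along paths, so its degree is linear in $n$. We show that, for a continuous t--norm with zero divisors, the least degree of a condition that characterizes the existence of a total, $\ast$--transitive compatible extension is $2^{\Theta(n^2)}$. It follows that no fixed formula in the transitive closure, the asymmetric part and the consistent closures of \cite{georgescu2} can serve as such a condition. The question is analogous to Fishburn's question on the length of cancellation conditions in qualitative probability \cite{fishburn}. We know of no earlier bound of this kind for fuzzy extension theorems.

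Sections 2 and 3 contain the background. In Section 4 we prove that Duggan's theorem holds exactly for the left--continuous t--norms without zero divisors. In Section 5 the theorems of Szpilrajn and Hansson are proved for all continuous t--norms and disproved for the nilpotent minimum. For the \L ukasiewicz t--norm we also show that the extension can compare any two alternatives to the extent $\frac14$, and that this constant is optimal. Section 6 contains the main result.

\section{The crisp extension theorems}

The asymmetric part of a crisp relation $R$ on $X$ is $P_R=\{(x,y)\in R\mid (y,x)\notin R\}$. The relation $R$ is \emph{total} if any two distinct elements are related in at least one direction. It is \emph{consistent} if its transitive closure $T(R)$ is a compatible extension of $R$.

\begin{theorem}[Szpilrajn \cite{szpilrajn}, Hansson \cite{hansson}]
Every strict partial order, and every preorder, has a total compatible extension of the same kind.
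\end{theorem}

\begin{theorem}[Suzumura \cite{suzumura}]\label{th:suz}
The relations that possess a total, transitive compatible extension are exactly the consistent ones.
\end{theorem}

\begin{theorem}[Duggan \cite{duggan}]\label{th:dug}
Let $\mathcal R$ be a class of relations on $X$ that is closed under unions of non--empty chains. Suppose that $T(Q\cup\{(x,y)\})\in\mathcal R$ whenever $Q\in\mathcal R$ is transitive, $x\neq y$ and $(y,x)\notin Q$. Then every transitive member of $\mathcal R$ has a total, transitive compatible extension in $\mathcal R$.
\end{theorem}

By Duggan's theorem we always mean Theorem \ref{th:dug}, which is the part of \cite{duggan} generalized in \cite{georgescu2}.

\section{Preliminaries on t--norms and compatibility}

Let $\ast$ be a left--continuous t--norm \cite{klement}, with residuum $a\to b=\max\{c\mid a\ast c\le b\}$ and negation $\neg a=a\to0$. It has \emph{zero divisors} if $a\ast b=0$ for some $a,b>0$, or equivalently if $\varepsilon\ast\varepsilon=0$ for some $\varepsilon>0$. The G\"odel t--norm $\wedge$ and the product have none. Two t--norms with zero divisors, both with $\neg a=1-a$, are:

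$\bullet$ the \L ukasiewicz t--norm $a\ast_L b=\max(0,a+b-1)$, whose residuum is $\min(1,1-a+b)$;

$\bullet$ the nilpotent minimum, equal to $a\wedge b$ if $a+b>1$ and to $0$ otherwise.

A fuzzy relation $R:X^2\to[0,1]$ is \emph{$\ast$--transitive} if $R(x,y)\ast R(y,z)\le R(x,z)$ for all $x,y,z$, and \emph{total} if $R(x,y)\vee R(y,x)>0$ for all $x\ne y$. A $\ast$--transitive relation is a \emph{fuzzy preorder} if it equals $1$ on the diagonal, and a \emph{fuzzy strict partial order} if it equals $0$ there. The \emph{support} of $R$ is the crisp relation $\{(x,y)\mid R(x,y)>0\}$.

The \emph{value} in $R$ of a walk $x_0,\dots,x_k$, $k\geq1$, is $R(x_0,x_1)\ast\dots\ast R(x_{k-1},x_k)$. The $\ast$--transitive closure $T(R)$ assigns to $(x,y)$ the supremum of the values of the walks from $x$ to $y$. By left continuity, the union of a chain of $\ast$--transitive relations is $\ast$--transitive.

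As in \cite{georgescu2}, the asymmetric part of $R$ is $P_R(x,y)=R(x,y)\ast\neg R(y,x)$.

\begin{definition}
An extension $Q\supseteq R$ is \emph{compatible} if $P_R\subseteq P_Q$. It is \emph{$\ast$--compatible} if $Q(y,x)\ast R(x,y)\le R(y,x)$ for all $x,y$. We call $R$ \emph{extensible} if it has a total, $\ast$--transitive compatible extension.
\end{definition}

Compatibility is a transitive relation between fuzzy relations. Since $a\ast\neg a=0$, every compatible extension $Q$ of $R$ satisfies
\begin{equation}\label{eq:strict}
R(x,y)>0=R(y,x)\quad\Longrightarrow\quad Q(x,y)>Q(y,x).
\end{equation}
For $\ast_L$ we have $P_R(x,y)=\max(0,R(x,y)-R(y,x))$. In that case an extension $Q$ is compatible iff $f=Q-R$ satisfies
\begin{equation}\label{eq:luk}
f(x,y)\ge f(y,x)\quad\text{whenever } R(x,y)>R(y,x).
\end{equation}

Let $R[x,y]$ be obtained from $R$ by changing the entry at $(x,y)$ to $1$. A class $\mathcal R$ is \emph{closed upward} if it contains the union of each of its non--empty chains. It is \emph{arc--receptive} if $T(Q[x,y])\in\mathcal R$ whenever $Q\in\mathcal R$ is $\ast$--transitive, $x\ne y$ and $Q(y,x)=0$.\footnote{The definition printed in \cite{georgescu2} has the pair $(x,y)$ in the last condition. We use $(y,x)$, as do \cite{duggan} and the proof of Theorem 4.18 in \cite{georgescu2}.}

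\begin{theorem}[\cite{georgescu2}, Theorems 4.18, 4.20 and Remark 4.6]\label{th:geo}
For the G\"odel t--norm, every $\wedge$--transitive member of a closed upward, arc--receptive class has a total, $\wedge$--transitive extension in the class which is $\wedge$--compatible, and hence compatible.
\end{theorem}

\begin{example}\label{ex:reverse}
Let $X=\{x,y\}$, $R(x,y)=Q(x,y)=\frac13$ and $Q(y,x)=\frac23$, all other entries being $0$. Then $Q$ is a total, $\ast_L$--transitive and $\ast_L$--compatible extension of $R$. However, $R$ strictly prefers $x$ and $Q$ strictly prefers $y$.
\end{example}

The first of the following lemmas isolates the argument of \cite[Proposition 4.17]{georgescu2}.

\begin{lemma}\label{lem:walk}
Let $Q$ be $\ast$--transitive, $x\ne y$ and $Q(y,x)=0$. Every closed walk that uses the pair $(x,y)$ has value $0$ in $Q[x,y]$. Moreover, $T(Q[x,y])$ and $Q$ have the same diagonal.
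\end{lemma}

\begin{proof}
Read cyclically, such a walk contains a walk from $y$ to $x$ that does not use $(x,y)$. The value of the latter is at most $Q(y,x)=0$. Any other closed walk at $a$ has value at most $Q(a,a)$.
\end{proof}

\begin{lemma}\label{lem:support}
Assume that $\ast$ has no zero divisors.

(i) An extension $Q$ of $R$ is compatible iff $R(x,y)>0=R(y,x)$ implies $Q(y,x)=0$.

(ii) $R$ is extensible iff its support is consistent.
\end{lemma}

\begin{proof}
Here $\neg a=0$ for $a>0$. Thus $P_R(x,y)$ equals $R(x,y)$ if $R(y,x)=0$, and $0$ otherwise, which gives (i).

If $Q$ is a total, $\ast$--transitive compatible extension of $R$, then its support is a total, transitive compatible extension of the support of $R$. Conversely, the characteristic function of such a crisp extension is a compatible extension of $R$ by (i). Hence (ii) follows from Theorem \ref{th:suz}.
\end{proof}

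Now let $\ast$ be continuous with zero divisors. By the ordinal sum theorem \cite{klement}, it has a nilpotent summand on an interval $[0,\beta]$, $0<\beta\le1$. All our notions are invariant under isomorphisms of t--norms, so we may and shall assume that
\begin{equation}\label{eq:sum}
\begin{array}{ll}
a\ast b=\max(0,a+b-\beta)&\text{if } a,b\le\beta,\\
a\ast b=a&\text{if } a\le\beta\le b,\\
a\to b=\beta-(a\wedge\beta)+b&\text{if } b<a\wedge\beta.
\end{array}
\end{equation}
The interval $[\beta,1]$ is closed under $\ast$ and $\to$. Put $h(a)=\min(1,a/\beta)$, $\sigma(a)=\beta a$ for $a<1$, and $\sigma(1)=1$. By (\ref{eq:sum}), $h$ carries $\ast$ and its residuum to the \L ukasiewicz operations, and $\sigma$ does the same in the opposite direction. Both maps are increasing and vanish only at $0$, and
\[
h\sigma(a)=a,\qquad \sigma h(a)=\neg\neg a\ge a .
\]
This is the familiar double negation translation; see \cite{cignoli}.

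\begin{lemma}\label{lem:transfer}
Let $\ast$ be continuous with zero divisors. Then $R$ is extensible for $\ast$ iff $hR$ is extensible for $\ast_L$. If $Q$ witnesses the latter property, then $\sigma Q$ witnesses the former.
\end{lemma}

\begin{proof}
Both maps preserve inclusions, totality and transitivity, and commute with taking asymmetric parts. Applying $h$ gives one implication. For the other, $R\subseteq\sigma hR\subseteq\sigma Q$ and $P_R\subseteq\sigma hP_R=\sigma P_{hR}\subseteq\sigma P_Q=P_{\sigma Q}$.
\end{proof}

\section{Duggan's theorem revisited}

In this section we determine the t--norms for which Theorem \ref{th:geo} can yield compatible extensions. The same dividing line occurs for Arrow's theorem in \cite{duddy}.

\begin{lemma}\label{lem:paley}
If $\ast$ has zero divisors, then there is a non--total fuzzy strict partial order $R$ on $11$ alternatives such that every $\ast$--transitive compatible extension $Q$ of $R$ satisfies $Q(x,y)<1$ for all $x\ne y$.
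\end{lemma}

\begin{proof}
The Paley tournament on $\mathbb Z_{11}$ has an arc $(a,b)$ iff $b-a\in\{1,3,4,5,9\}$. The residues $1,\dots,10$ are, in this order,
\[
3+9,\ \ 4+9,\ \ 5+9,\ \ 1+3,\ \ 1+4,\ \ 1+5,\ \ 3+4,\ \ 3+5,\ \ 4+5,\ \ 1+9 .
\]
Taking the summands in both orders, we obtain two arc--disjoint paths of length two from any vertex to any other. Delete the arc $(0,1)$; one of the two paths always survives.

Choose $\varepsilon>0$ with $\varepsilon\ast\varepsilon=0$. Let $R$ equal $\varepsilon$ on the remaining arcs and $0$ elsewhere. All products of two entries vanish, so $R$ is a fuzzy strict partial order. It is not total. Suppose that $Q(x,y)=1$ with $x\neq y$, and take a surviving path $y,u,x$. Transitivity and (\ref{eq:strict}) give
\[
Q(x,u)\ge Q(y,u)>Q(u,y)\ge Q(u,x)>Q(x,u),
\]
a contradiction.
\end{proof}

\begin{theorem}\label{th:duggan}
For a left--continuous t--norm $\ast$ the following are equivalent:

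(i) $\ast$ has no zero divisors;

(ii) on every set $X$, each $\ast$--transitive member of a closed upward, arc--receptive class has a total, $\ast$--transitive compatible extension in that class.
\end{theorem}

\begin{proof}
$(i)\Rightarrow(ii)$ We follow Duggan's argument. Let $R\in\mathcal R$ be $\ast$--transitive. By Lemma \ref{lem:support} (i), the $\ast$--transitive compatible extensions of $R$ in $\mathcal R$ form a closed upward class. By Zorn's lemma it has a maximal member $Q$.

Suppose that $Q(x,y)=Q(y,x)=0$ with $x\ne y$, and put $Q'=T(Q[x,y])\in\mathcal R$. Let $Q(a,b)>0=Q(b,a)$. A walk from $b$ to $a$ with positive value in $Q[x,y]$ would have to use $(x,y)$. Followed by $(a,b)$, it would give a closed walk of positive value, contrary to Lemma \ref{lem:walk}. Hence $Q'(b,a)=0$. Thus $Q'$ is a compatible extension of $Q$, and so of $R$. This contradicts maximality.

$(ii)\Rightarrow(i)$ Suppose that $\ast$ has zero divisors, and take $R$ from Lemma \ref{lem:paley}. Let $\mathcal R$ consist of $R$ and of all fuzzy strict partial orders on $\mathbb Z_{11}$ that have an entry equal to $1$. This class is closed upward, and it is arc--receptive by Lemma \ref{lem:walk}. The only compatible extension of $R$ in $\mathcal R$ is $R$ itself, which is not total.
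\end{proof}

\begin{remark}
If $Q\subseteq S$ are fuzzy strict partial orders, then $S(y,x)\ast Q(x,y)\le S(y,y)=0$. On the last class $\ast$--compatibility is therefore just inclusion, and is transitive. So the counterexample satisfies all the hypotheses of \cite[Theorem 4.18]{georgescu2}.
\end{remark}

\section{Particular cases: Szpilrajn and Hansson}

The proof above shows that the obstacle is the insertion of entries equal to $1$. For continuous t--norms, smaller entries can be inserted instead.

\begin{theorem}\label{th:quarter}
Let $\ast$ be the \L ukasiewicz t--norm. Every $\ast$--transitive relation $R$ has a $\ast$--transitive extension $Q$ with the same diagonal, with $P_Q=P_R$, and with
\[
Q(x,y)\vee Q(y,x)\ge\tfrac14\quad\text{for all }x\ne y .
\]
The constant $\frac14$ cannot be increased, even if $R$ is a fuzzy preorder on four alternatives and only $P_R\subseteq P_Q$ is required.
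\end{theorem}

\begin{proof}
Put $M(x,y)=\frac14+\frac12(R(x,y)-R(y,x))$. Call $(x,y)$ \emph{weak} if $x\ne y$ and $R(x,y)+R(y,x)<\frac12$. Let $Q=M$ on weak pairs and $Q=R$ elsewhere. Off the diagonal we have $Q=R\vee M$, so $Q(x,y)+Q(y,x)\ge\frac12$, with equality on weak pairs. The differences $R(x,y)-R(y,x)$ are unchanged, so $P_Q=P_R$.

We check that $Q(x,y)+Q(y,z)-1\le Q(x,z)$. If neither $(x,y)$ nor $(y,z)$ is weak, this follows from the transitivity of $R$. If both are weak, the left side is at most $0$. If exactly one is weak, then $x\ne z$, and by passing to converse relations we may assume that it is $(y,z)$. Adding the inequalities
\[
R(x,z)\ge R(x,y)+R(y,z)-1,\qquad R(z,y)\ge R(z,x)+R(x,y)-1
\]
gives $M(x,z)\ge R(x,y)+M(y,z)-1$. Since $Q(x,z)\ge M(x,z)$, this is what we need.

For optimality let $X=\{0,2,3,4\}$ and $R(i,j)=\max(0,1-\frac14[j-i])$, where $[k]\in\{0,\dots,5\}$ is the residue of $k$ modulo $6$. Since $[k+l]\le[k]+[l]$, this is a fuzzy preorder. It equals $\frac12$ on $(0,2)$, $(2,4)$, $(4,0)$ and $0$ on the opposite pairs. Any $\ast$--transitive compatible extension $Q$ satisfies
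\[
Q(0,2)\ge Q(2,0)+\tfrac12\ge Q(2,4)+Q(4,0)-\tfrac12
\]
and the two cyclic analogues. Their sum gives $Q(0,2)+Q(2,4)+Q(4,0)\le\frac32$. Hence these three entries equal $\frac12$, and $Q(2,0)=Q(0,4)=0$. Since $Q(2,3)\geq\frac34$ and $Q(3,4)\ge\frac34$, transitivity yields $Q(3,0)\le\frac14$ and $Q(0,3)\le\frac14$.
\end{proof}

\begin{corollary}\label{cor:cont}
For a continuous t--norm, every fuzzy strict partial order and every fuzzy preorder has a total compatible extension of the same kind.
\end{corollary}

\begin{proof}
Both classes are closed upward and, by Lemma \ref{lem:walk}, arc--receptive. If there are no zero divisors, apply Theorem \ref{th:duggan}. Otherwise apply Theorem \ref{th:quarter} to $hR$, and then Lemma \ref{lem:transfer}.
\end{proof}

In this corollary continuity cannot be weakened to left continuity.

\begin{theorem}\label{th:nm}
For the nilpotent minimum there are a fuzzy strict partial order and a fuzzy preorder on a countable set that are not extensible.
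\end{theorem}

\begin{proof}
Let $X=\{x,y_0,y_1\}\cup\{a_k,b_k\mid k\ge3\}$ and $s_k=1-\frac1k$. For $i\in\{0,1\}$ and $k,l\ge3$ put
\[
\begin{array}{ll}
R(a_k,x)=R(x,b_k)=s_k,\qquad & R(a_k,b_l)=s_k\wedge s_l,\\[2pt]
R(y_i,a_k)=R(b_k,y_i)=\frac1k, & R(y_0,y_1)=1,
\end{array}
\]
and let all other entries be $0$.

We check transitivity according to the middle element. At $a_k$ or $b_k$, one factor is at most $\frac1k$ and the other at most $s_k$, so the product is $0$. At $x$ the non--zero products are $s_k\ast s_l=R(a_k,b_l)$. At $y_0$ and $y_1$ they are
\[
R(b_k,y_0)\ast R(y_0,y_1)=R(b_k,y_1),\qquad R(y_0,y_1)\ast R(y_1,a_k)=R(y_0,a_k).
\]
Thus $R$ is a fuzzy strict partial order.

Suppose that $Q$ is a total, $\ast$--transitive compatible extension of $R$. Fix $y\in\{y_0,y_1\}$, and put $\alpha=Q(x,y)$ and $\gamma=Q(y,x)$. By (\ref{eq:strict}) and transitivity,
\[
Q(y,a_k)>Q(a_k,y)\ge s_k\ast\alpha,\qquad \gamma\ge Q(y,a_k)\ast s_k .
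\]
If $\alpha=1$, then $\gamma\ge s_k$ for all $k$, so $\gamma=1$. If $0<\alpha<1$, choose $k$ with $\frac1k<\alpha<s_k$. Then $Q(y,a_k)>\alpha$ and $\gamma\ge Q(y,a_k)\wedge s_k>\alpha$. In the same way, the inequalities
\[
Q(b_k,y)>Q(y,b_k)\ge\gamma\ast s_k,\qquad\alpha\ge s_k\ast Q(b_k,y)
\]
show that $\gamma=1$ implies $\alpha=1$, and that $0<\gamma<1$ implies $\alpha>\gamma$.

Hence $\alpha\vee\gamma$ cannot lie in $(0,1)$. It is positive by totality, so $\alpha=\gamma=1$. This holds for both choices of $y$. Therefore $Q(y_1,y_0)\ge Q(y_1,x)\ast Q(x,y_0)=1$, contrary to (\ref{eq:strict}).

Replacing the diagonal of $R$ by $1$ gives a fuzzy preorder that contains $R$ and has the same asymmetric part. It is not extensible either.
\end{proof}

An example of this kind must be infinite.

\begin{proposition}
For a left--continuous t--norm, every $\ast$--transitive relation $R$ on a finite set is extensible.
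\end{proposition}

\begin{proof}
If there are no zero divisors, the support of $R$ is transitive and Lemma \ref{lem:support} applies. Otherwise choose $\varepsilon>0$ below all positive entries of $R$, with $\varepsilon\ast\varepsilon=0$. Call $(x,y)$ \emph{null} if $x\ne y$ and $R(x,y)=R(y,x)=0$. Let $Q=\varepsilon$ on null pairs and $Q=R$ elsewhere. Then $Q$ is total and $P_Q=P_R$.

As in Theorem \ref{th:quarter}, it is enough to check transitivity when $(y,z)$ is null and $(x,y)$ is not, so that $x\ne z$. If $Q(x,z)\ge\varepsilon$ there is nothing to prove. Otherwise $R(z,x)\ge\varepsilon$, and $R(x,y)\ast\varepsilon\le R(z,x)\ast R(x,y)\le R(z,y)=0$.
\end{proof}

\section{Consistency conditions for a fuzzy relation}

In this section $X$ has $n$ elements. We measure how complicated a condition must be in order to play the role of consistency in Theorem \ref{th:suz}.

A \emph{term} is built from the $n^2$ variables $R(x,y)$ and arbitrary constants in $[0,1]$ by means of $\wedge,\vee,\ast,\to$. Constants have degree $0$, variables have degree $1$, and
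\begin{align*}
\deg(\tau\ast\tau')&=\deg(\tau\to\tau')=\deg\tau+\deg\tau',\\
\deg(\tau\wedge\tau')&=\deg(\tau\vee\tau')=\max(\deg\tau,\deg\tau').
\end{align*}
An inequality $\tau\le\tau'$ has degree $\deg\tau+\deg\tau'$. This is at most the number of occurrences of variables in it, so a lower bound on the degree is also a lower bound on the length.

\begin{definition}
A \emph{criterion} is a finite Boolean combination of inequalities between terms that holds exactly for the extensible relations on $X$. Its degree is the largest degree of its inequalities. We write $D_\ast(n)$ for the least degree of a criterion.
\end{definition}

Walks with at most $n$ arcs suffice to compute $T(R)$, so its entries are terms of degree $n$. The $\ast$--consistency of \cite{georgescu2}, namely $T(R)(y,x)\le R(x,y)\to R(y,x)$ for all $x,y$, thus has degree $n+2$.

We begin with an upper bound. The stabilization argument in its proof is of the Bellman--Ford type known for monotone systems of inequalities; compare \cite{gawlitza}.

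\begin{proposition}\label{pr:upper}
If $\ast$ is continuous with zero divisors, then a criterion exists and $D_\ast(n)\le2^{n^2+3}$.
\end{proposition}

\begin{proof}
First let $\ast=\ast_L$ and $E=\{(x,y)\mid R(x,y)>R(y,x)\}$. The $\ast$--transitive compatible extensions of $R$ are the $[0,1]$--valued solutions of
\begin{equation}\label{eq:system}
\begin{array}{l}
Q(x,y)\ge R(x,y),\\
Q(x,y)\ge Q(x,z)+Q(z,y)-1,\\
Q(x,y)\ge Q(y,x)+P_R(x,y)\quad\text{for }(x,y)\in E.
\end{array}
\end{equation}
Put $Q_0=R$ and
\[
Q_{k+1}(x,y)=Q_k(x,y)\vee\bigvee_z\big(Q_k(x,z)\ast Q_k(z,y)\big)\vee\big(\neg Q_k(y,x)\to P_R(x,y)\big),
\]
where the last member is present only for $(x,y)\in E$. Note that $\neg a\to b=\min(1,a+b)$.

Suppose that (\ref{eq:system}) is solvable. Its right sides are increasing in $Q$, so the pointwise infimum $S$ of all solutions is a solution. By induction $Q_k\subseteq S$. The sets $U_k=\{(x,y)\mid Q_k(x,y)<S(x,y)\}$ decrease with $k$.

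Assume that $U_{k+1}=U_k\ne\emptyset$. Consider an inequality of (\ref{eq:system}) that is an equality at $S$ and whose left side is indexed by $(x,y)\in U_k$. Its right side must contain an entry of $Q$ indexed in $U_k$, since otherwise $Q_{k+1}(x,y)=S(x,y)$. Therefore subtracting a sufficiently small positive constant from $S$ on $U_k$ gives another solution. This is impossible. Hence $U_{n^2}=\emptyset$ and $Q_{n^2}=S$.

By Theorem \ref{th:quarter}, every $\ast$--transitive relation is extensible. It follows that $R$ is extensible iff $Q_{n^2}$ is a $\ast$--transitive compatible extension of $R$. For fixed $E$, the entries of $Q_k$ are terms of degree at most $2^{k+1}$, by induction. The condition is then a system of inequalities of degree at most $3\cdot2^{n^2+1}$. The finitely many possibilities for $E$ are distinguished by inequalities of degree $2$. This gives a criterion whose only constant is $0$.

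For a general $\ast$, replace each variable by its double negation, which does not change the degree. Evaluated with $\ast$, a term $\tau$ now takes the value $\tau(\sigma hR)=\sigma(\tau(hR))$, where $\tau(hR)$ is evaluated with $\ast_L$. Since $\sigma$ is strictly increasing, Lemma \ref{lem:transfer} shows that we obtain a criterion for $\ast$.
\end{proof}

The idea of the lower bound is as follows. If a transitivity inequality for $a,b,c$ is tight, then increases at $(a,b)$ and $(b,c)$ add up at $(a,c)$. By (\ref{eq:luk}), a strict preference of $c$ over $a$ passes their sum on to $(c,a)$. We shall double an increase $m^2$ times in this way, using $O(m)$ alternatives. Alternatives must then be reused, which creates unintended triangles, and these must not impose any constraint.

Consider an oriented graph, that is, a digraph without loops or opposite arcs. Write $ab$ for the arc $(a,b)$. A \emph{step} $ab,bc\Rightarrow ca$ is a directed triangle with a distinguished arc $ca$, its \emph{conclusion}. A \emph{derivation} is a finite sequence of steps in which no conclusion occurs in an earlier step. Arcs that are not conclusions are \emph{initial}. Given an initial arc $g_0$, the \emph{multiplicity} $\mu$ is $1$ on $g_0$, is $0$ on the other initial arcs, and satisfies $\mu(ca)=\mu(ab)+\mu(bc)$ for each step. If the arcs carry real weights, the weight of a triangle is the sum of the weights of its arcs.

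In the next lemma, the indexing by rows, columns and diagonals and the use of a convex quadratic are in the spirit of the constructions of Ruzsa--Szemer\'edi \cite{ruzsa} and Behrend \cite{behrend}. These were used to build long chains of deductions in graph bootstrap percolation \cite{balogh}.

\begin{lemma}\label{lem:graph}
For every $m\ge1$ there are an oriented graph on $14m-7$ vertices, a derivation in it, an initial arc $g_0$ and real arc weights $\varphi$ such that:

(i) the last conclusion has multiplicity $2^{m^2}$;

(ii) every step is strictly lighter than any other directed triangle that contains its conclusion.
\end{lemma}

\begin{proof}
\emph{The blocks.} Take the following $10m-3$ \emph{main} vertices:
\[
p_l\ \ (0\le l\le m),\qquad q_{i,j}\ \ (0\le i<m,\ j\in\mathbb Z_3),\qquad r_k,\ r'_k\ \ (0\le k\le3m-3).
\]
The second index of $q$ is always read modulo $3$. For $0\le i,j<m$ abbreviate
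\[
p=p_j,\quad p'=p_{j+1},\quad q=q_{i,j},\quad q'=q_{i,j+1},\quad r=r_{2i+j},\quad r'=r'_{2i+j}.
\]
The \emph{block} $(i,j)$ consists of the following five steps, in this order:
\begin{gather*}
rp,\,pq\Rightarrow qr;\qquad qr,\,rp'\Rightarrow p'q;\qquad r'p,\,pq\Rightarrow qr';\\
p'q,\,qr'\Rightarrow r'p';\qquad q'r',\,r'p'\Rightarrow p'q'.
\end{gather*}
Its \emph{input} is $pq$ and its \emph{output} is $p'q'$. The output of $(i,j)$ is the input of $(i,j+1)$. Blocks share no other arcs, for the following reasons.

$\bullet$ An arc from $q_{i,j'}$ to $r_k$ or $r'_k$ determines $i$ and $j=k-2i$.

$\bullet$ An arc from $r_k$ or $r'_k$ to $p_l$ has $k-l\in\{2i-1,2i\}$. This determines $i$, and then $j$.

$\bullet$ An arc $p_lq_{i,j'}$ with $l-j'\equiv1\pmod 3$ occurs only in the block $(i,l-1)$. If $l-j'\equiv0$, it occurs only as the output of $(i,l-1)$ or the input of $(i,l)$. There is no such arc with $l-j'\equiv2$.

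\emph{The links.} For each $i<m-1$ take four new vertices $z_3,\dots,z_6$, and put $z_1=p_m$, $z_2=q_{i,m}$, $z_7=p_0$, $z_8=q_{i+1,0}$. The \emph{link} $i$ consists of the steps
\[
z_{k+2}z_k,\ z_kz_{k+1}\Rightarrow z_{k+1}z_{k+2}\qquad(k=1,\dots,6).
\]
It leads from the output of $(i,m-1)$ to the input of $(i+1,0)$. All its other arcs have a new endpoint.

The graph consists of the arcs of all these steps. It is oriented and has $14m-7$ vertices. List the blocks $(0,0),\dots,(0,m-1)$, then the link $0$, then the blocks $(1,0),\dots,(1,m-1)$, and so on. This is a derivation, and $g_0=p_0q_{0,0}$ is initial.

In each block the arcs $rp$, $rp'$, $r'p$, $q'r'$ are initial and have multiplicity $0$. Hence $\mu(p'q)=\mu(qr')=\mu(pq)$ and $\mu(p'q')=2\mu(pq)$. In each link $\mu(z_7z_8)=\mu(z_1z_2)$. This proves (i).

\emph{The weights.} We first find weights $W$ for which the steps have weight $0$ and all other directed triangles have positive weight. A quadratic polynomial has no monomial that involves three variables, so we can write
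\[
(2i+l-k)(2i+l-k-1)=F_1(l,i)+F_2(i,k)+F_3(k,l).
\]
Give the weight $F_1(l,i)$ to the arcs from $p_l$ to $q_{i,j'}$, the weight $F_2(i,k)$ to those from $q_{i,j'}$ to $r_k$ or $r'_k$, and the weight $F_3(k,l)$ to those from $r_k$ or $r'_k$ to $p_l$. In each link put $W(z_kz_{k+1})=0$ for $2\le k\le6$, and choose $W(z_{k+2}z_k)$, $1\le k\le 6$, so that the $k$th step has weight $0$.

A directed triangle on main vertices consists of one of the arcs $qr$, $qr'$, $q'r'$ of some block $(i,j)$ together with a vertex $p_l$. Its weight is $(l-j)(l-j-1)$, which is $0$ if $p_l\in\{p,p'\}$ and positive otherwise. Five of the six possibilities with weight $0$ are the steps of the block. The sixth needs the arc $pq'=p_jq_{i,j+1}$, which does not exist.

A triangle through a new vertex $z_k$ lies in $\{z_{k-2},\dots,z_{k+2}\}$. This set does not meet both $\{z_1,z_2\}$ and $\{z_7,z_8\}$, so two of its members are adjacent only if their indices differ by at most $2$. The triangle therefore has three consecutive indices and is a step. Thus $W$ has the required property.

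Next let $V=0$ on the initial arcs, and define $V$ on the conclusions successively so that the $\nu$th step of the derivation has $V$--weight $\nu$. Put $\varphi=V+KW$. For large $K$, every directed triangle that is not a step is heavier than all steps. Any other step that contains the conclusion of a given step comes later, and so is heavier too. This proves (ii).
\end{proof}

\begin{proposition}\label{pr:family}
Let $m\geq1$, $n\ge14m$ and $N=2^{m^2}$. There are $\rho>0$ and fuzzy relations $R_{s,t}$ on $X$, for $0<s,t<\rho$, such that:

(i) the diagonal entries are $1$, and every other entry lies in $(0,1)$ and has the form $C$, $C+s$ or $C+t$, with $C$ independent of $s,t$;

(ii) $R_{s,t}$ is extensible for $\ast_L$ iff $Ns\le t$.
\end{proposition}

\begin{proof}
Take the graph of Lemma \ref{lem:graph}, and let $uv$ be its last conclusion. Add a vertex $z$ and two initial arcs $vz$, $zu$, with weights $\varphi$ larger than those of all previous arcs. The only new triangle is $u,v,z$, and property (ii) of the lemma remains true. Add isolated vertices until there are $n$, and identify the vertices with the elements of $X$.

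Put $w=\frac13+\eta\varphi$, where $\eta>0$ is so small that $|\eta\varphi|<\frac1{100}$. Let $R_{s,t}=1-d$, where
\[
\begin{array}{ll}
d(g_0)=w(g_0)-s,&\\
d(g)=w(g)&\text{for every other arc } g,\\
d(a,c)=w(ab)+w(bc)&\text{for every step } ab,bc\Rightarrow ca,\\
d(z,v)=w(zu)+w(uv)-t,&\\
d(u,z)=w(uv)+w(vz)-t,&
\end{array}
\]
$d=0$ on the diagonal, and $d=\frac12$ on all remaining pairs. Call the pairs in the last three lines \emph{long}. They are opposite to distinct arcs, so $d$ is well defined. For small $\rho$, $d$ is within $\frac1{30}$ of $\frac13$ on the arcs and within $\frac1{30}$ of $\frac23$ on the long pairs. Hence (i) holds, and $R_{s,t}(x,y)>R_{s,t}(y,x)$ iff $xy$ is an arc.

For a fuzzy relation $Q$ write $e=1-Q$ and $f=Q-R_{s,t}=d-e$. Then $Q$ is $\ast_L$--transitive iff $e$ satisfies the triangle inequality. By (\ref{eq:luk}), $Q$ is a compatible extension iff $f\ge0$ and $f(x,y)\ge f(y,x)$ for all arcs $xy$.

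\emph{Necessity.} Let $Q$ be a $\ast_L$--transitive compatible extension. We claim that $e(g)\le w(g)-\mu(g)s$ for all arcs $g$. For initial arcs this follows from $e\le d$. If it holds for the first two arcs of a step $ab,bc\Rightarrow ca$, then
\[
e(a,c)\le e(a,b)+e(b,c)\le d(a,c)-\mu(ca)s .
\]
Thus $f(c,a)\ge f(a,c)\ge\mu(ca)s$, and the claim follows by induction. In particular $f(u,v)\ge Ns$. The triangle inequalities for $z,u,v$ and for $u,v,z$ now give
\begin{align*}
f(v,z)&\ge f(z,v)\ge f(z,u)+Ns-t,\\
f(z,u)&\ge f(u,z)\ge f(v,z)+Ns-t.
\end{align*}
Adding them, we obtain $Ns\le t$.

\emph{Sufficiency.} Let $Ns\le t$. Put $f(c,a)=f(a,c)=\mu(ca)s$ for every conclusion $ca$, and $f=0$ elsewhere. Then $e(g)=w(g)-\mu(g)s$ for all arcs $g$. For small $\rho$, $e$ is also within $\frac1{30}$ of $\frac13$ on the arcs and within $\frac1{30}$ of $\frac23$ on the long pairs. It equals $\frac12$ on the other off--diagonal pairs. Thus $Q=1-e$ is a total compatible extension.

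It remains to check $e(a,c)\le e(a,b)+e(b,c)$ for distinct $a,b,c$. If $(a,b)$ or $(b,c)$ is not an arc, the right side is at least $\frac{23}{30}$ and the left side at most $\frac{21}{30}$. If $(a,c)$ is not long, the right side is at least $\frac{18}{30}$ and the left side at most $\frac{16}{30}$. Otherwise $a,b,c$ is a directed triangle, and there are three cases.

$\bullet$ It is the step with conclusion $ca$. Then equality holds.

$\bullet$ The arc $ca$ is the conclusion of a step other than this triangle. By Lemma \ref{lem:graph} (ii) the inequality is strict at $s=0$, so it holds when $\rho$ is small.

$\bullet$ The pair $(a,c)$ is $(z,v)$ or $(u,z)$. Then $\{a,b,c\}=\{u,v,z\}$, and the inequality reduces to $Ns\le t$.

Only finitely many restrictions have been placed on $\rho$, so (ii) is proved.
\end{proof}

\begin{theorem}\label{th:main}
Let $\ast$ be a continuous t--norm and $n\ge14$.

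(i) If $\ast$ has no zero divisors, then $D_\ast(n)\le1$.

(ii) If $\ast$ has zero divisors, then
\[
2^{\lfloor n/14\rfloor^2-1}\le D_\ast(n)\le2^{n^2+3}.
\]
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:support}, extensibility is a Boolean combination of the inequalities $R(x,y)\le0$.

(ii) The upper bound is Proposition \ref{pr:upper}. Put $m=\lfloor n/14\rfloor$ and $N=2^{m^2}$. Take a criterion of degree $D$, and evaluate it at $\sigma R_{s,t}$ for $(s,t)\in(0,\rho)^2$. By Lemma \ref{lem:transfer} and Proposition \ref{pr:family}, it is true iff $Ns\le t$.

Call a line \emph{admissible} if it has an equation $As+Bt=C$, where $C$ is real and $A,B$ are integers, not both zero, with $|A|,|B|\le2D$. We claim that for each term $\tau$ of degree at most $D$, finitely many admissible lines cut the square into open regions, on each of which $\tau$ is either

$\bullet$ constant, or

$\bullet$ smaller than $\beta$ and of the form $\beta(As+Bt)+C$, with integers $|A|,|B|\le\deg\tau$.

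This holds for constants, and for variables by Proposition \ref{pr:family} (i). Let $\tau$ be obtained from terms $a,b$ by one operation, and take the lines for both. For each resulting region add the lines $a=b$ and $a+b=\beta$, whenever these equations depend on $(s,t)$. These lines are admissible. On each new region the signs of $a-b$, $a+b-\beta$, $a-\beta$ and $b-\beta$ are constant.

If $a$ and $b$ are constant there, so is $\tau$. Otherwise one of them is smaller than $\beta$. By (\ref{eq:sum}), $\tau$ is then given on the whole region by one of
\[
0,\quad1,\quad a,\quad b,\quad a+b-\beta,\quad\beta-a+b .
\]
The last two are needed only when $a,b<\beta$, for $\tau=a\ast b$ and for $\tau=a\to b$ with $a>b$, respectively. In both cases $\tau<\beta$ and $\deg\tau=\deg a+\deg b$. The claim follows.

Apply the claim to all terms of the criterion, and add in the same way the lines $\tau=\tau'$ for its inequalities $\tau\le\tau'$. The truth value of the criterion is then locally constant outside finitely many admissible lines. It is not locally constant at any point of the segment $t=Ns$. Hence one of these lines contains the segment. Its equation has $A=-NB$ with $B\ne0$, so $N\le|A|\le2D$.
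\end{proof}

The consistent closures considered in \cite{georgescu2} are
\begin{align*}
R^\Delta(x,y)&=R(x,y)\vee\big(T(R)(x,y)\ast R(y,x)\big),\\
R^\nabla(x,y)&=T(R)(x,y)\ast\big(R(x,y)\vee R(y,x)\big).
\end{align*}
An \emph{expression} is formed from $R$ and constant relations by the pointwise operations $\wedge,\vee,\ast,\to$, the converse, the asymmetric part, $T$, $\Delta$ and $\nabla$.

\begin{corollary}
Let $\ast$ be continuous with zero divisors and $n\ge14$. If a finite Boolean combination of inclusions between expressions characterizes extensibility on $n$ alternatives, then one of the expressions has nesting depth at least
\[
\frac{\lfloor n/14\rfloor^2-2}{\log_2(n+1)}.
\]
In particular, no single combination works for all finite sets.
\end{corollary}

\begin{proof}
Each operation multiplies the largest degree of an entry by at most $n+1$. Depth $k$ therefore gives a criterion of degree at most $2(n+1)^k$, and Theorem \ref{th:main} applies.
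\end{proof}

\begin{remark}
Theorem \ref{th:main} is a bound on axioms and not on running time. For $\ast_L$, the iteration in Proposition \ref{pr:upper} decides extensibility with $O(n^5)$ arithmetic operations.
\end{remark}

\section{Conclusions}

When the strict preference has to be preserved, the theorems of \cite{georgescu2} meet three different limits.

(a) Duggan's theorem extends to the left--continuous t--norms without zero divisors, and to no others.

(b) The theorems of Szpilrajn and Hansson extend to all continuous t--norms, but not to all left--continuous ones. For the \L ukasiewicz t--norm, the best level of totality that can be guaranteed is $\frac14$.

(c) For continuous t--norms, the condition in Suzumura's theorem is either the crisp consistency of the support, or requires degree $2^{\Theta(n^2)}$.

The following problems remain open.

(1) Section 5 does not classify all left--continuous t--norms. For which discontinuous ones with zero divisors is every $\ast$--transitive relation extensible?

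(2) Does $n^{-2}\log_2D_{\ast_L}(n)$ converge? By Theorem \ref{th:main}, its limit points lie in $[\frac1{196},1]$.

(3) Does a criterion exist for every left--continuous t--norm and every $n$?

\begin{thebibliography}{99}

\bibitem{alcantud1} J. C. R. Alcantud, S. D\'{\i}az, Conditional extensions of fuzzy preorders, Fuzzy Sets and Systems 278 (2015), 3--19.

\bibitem{alcantud2} J. C. R. Alcantud, S. D\'{\i}az, Fuzzy preorders: conditional extensions, extensions and their representations, Fuzzy Optimization and Decision Making 15 (2016).

\bibitem{balogh} J. Balogh, G. Kronenberg, A. Pokrovskiy, T. Szab\'o, The maximum length of $K_r$--bootstrap percolation, arXiv preprint, 2019.

\bibitem{behrend} F. A. Behrend, On sets of integers which contain no three terms in arithmetical progression, Proc. Nat. Acad. Sci. USA 32 (1946), 331--332.

\bibitem{bodenhofer} U. Bodenhofer, F. Klawonn, A formal study of linearity axioms for fuzzy orderings, Fuzzy Sets and Systems 145 (2004), 323--354.

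\bibitem{cignoli} R. Cignoli, A. Torrens, H\'ajek basic fuzzy logic and \L ukasiewicz infinite--valued logic, Archive for Mathematical Logic 42 (2003), 361--370.

\bibitem{duddy} C. Duddy, J. Perote-Pe\~na, A. Piggins, Arrow's theorem and max--star transitivity, Social Choice and Welfare 36 (2011), 25--34.

\bibitem{duggan} J. Duggan, A general extension theorem for binary relations, Journal of Economic Theory 86 (1999), 1--16.

\bibitem{fishburn} P. C. Fishburn, Finite linear qualitative probability, Journal of Mathematical Psychology 40 (1996), 64--77.

\bibitem{gawlitza} T. Gawlitza, H. Seidl, Precise fixpoint computation through strategy iteration, ESOP 2007, Lecture Notes in Computer Science 4421, 300--315.

\bibitem{georgescu1} I. Georgescu, Compatible extensions of fuzzy relations, Journal of Systems Science and Systems Engineering 12 (2003).

\bibitem{georgescu2} I. Georgescu, Compatible extensions and consistent closures: a fuzzy approach, arXiv:1705.07961, 2017.

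\bibitem{hansson} B. Hansson, Choice structures and preference relations, Synthese 18 (1968), 443--458.

\bibitem{klement} E. P. Klement, R. Mesiar, E. Pap, Triangular Norms, Kluwer, Dordrecht, 2000.

\bibitem{ruzsa} I. Z. Ruzsa, E. Szemer\'edi, Triple systems with no six points carrying three triangles, Colloq. Math. Soc. J\'anos Bolyai 18 (1978), 939--945.

\bibitem{suzumura} K. Suzumura, Remarks on the theory of collective choice, Economica 43 (1976), 381--390.

\bibitem{szpilrajn} E. Szpilrajn, Sur l'extension de l'ordre partiel, Fundamenta Mathematicae 16 (1930), 386--389.

\end{thebibliography}

\end{document}
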